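# NON-PARAMETRIC ESTIMATION UNDER A LEAST FAVOURABLE TIME TREND

Claude

*Autonomous unpublished manuscript*

We study how accurately a regression function can be separated from an unknown time trend when differencing does not make the trend negligible. The covariates are i.i.d. uniform, the function lies in a periodic Sobolev ellipsoid of order $s$, and the trend increments obey a convex constraint. For Gaussian errors whose increments are of at most the same order, we obtain the exact asymptotic minimax risk under conditions on the spectrum and the scale. It is attained by a non-linear differencing estimator that uses neither the constraint nor the spectrum. For $s>1$ and a fixed Lipschitz or monotone trend class, no error process independent of the covariates allows a squared-error rate faster than $n^{-6s/(2s+1)}$. Gaussian errors close enough to a unit root attain this bound, including its constant. In that regime, a monotone trend of total rise $L$ acts as white noise of variance $3L^2/(4\pi^2n^2)$, and the eigenangles of a random unitary matrix are asymptotically least favourable. Linear estimators then lose a constant factor for Lipschitz trends and a power of $n$ for monotone trends.

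**Keywords:** Differencing; Fisher information; long-range dependence; minimax risk; near unit root; random matrices; time trend.

## 1. INTRODUCTION

The effect of dependent errors on non-parametric regression is largely decided by the design. On a fixed grid, long-range dependence slows estimation (Hall and Hart, 1990). With i.i.d. covariates, the shape of the regression function can still be estimated at the independent-data rate (Yang, 2001; Kulik and Raimondo, 2009). Prewhitening even turns autocorrelation into a gain in variance (Xiao et al., 2003; Linton and Mammen, 2008).

Zhao et al. (2014) added a time trend and considered

$$Y_i=\mu(X_i)+g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with i.i.d. covariates, a Lipschitz function $g$ and stationary errors. By smoothing $Y_i-Y_{i-1}$ against $X_i$, they obtained the independent-data rate for $\mu$ up to an additive constant. Their analysis discards the differenced trend as a term of order $1/n$. However, in their near unit-root example the differenced errors can be arbitrarily small. How much can be gained from strong dependence is then decided by the discarded term.

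In this article, we determine that limit for uniform covariates and a Sobolev class of regression functions. Suppose that the errors are Gaussian, with increments of at most the order of the trend increments. Under the conditions in the Appendix, the minimax risk is given by the formula of Pinsker (1980), with the noise level determined by a minimal Fisher information rate (Theorem 1). We evaluate this rate for monotone trends with negligible errors, and for Sobolev trends with a general error spectrum. For Lipschitz trends with negligible errors, it is a limit of normalized Dirichlet eigenvalues (Theorem 2). A single estimator attains all these bounds (Theorem 3), whereas linear estimators miss the Lipschitz and monotone ones (Theorem 4).

The closest sharp results that we know for additive models are those of Horowitz et al. (2006) and Wahl (2014). They treat independent errors and conditions under which a nuisance component costs nothing to first order. Here the nuisance component enters the leading constant and can determine the rate.

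Several ideas come from earlier work. Goldenshluger and Polyak (1993) used random regressors to overcome arbitrary disturbances, and Sudijono et al. (2026) study sharp minimax estimation of a scalar effect in randomized experiments. Fisher information enters Pinsker's constant for i.i.d. data in Efromovich (1996). The duality between least informative laws and minimax scores is due to Huber (1964), and its link with Dirichlet eigenvalues appears in Levit (1980) and Bickel (1981). The ground state that we use for monotone trends is that of Girardeau (1960).

We write $\|\cdot\|$ for the $L^2[0,1]$ norm, and $x_n\sim y_n$ if $x_n/y_n\to1$. For functions of frequency, $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}f$ and $D(\lambda)=|1-e^{\mathrm i\lambda}|$. Spectral densities are normalized so that $\langle f\rangle$ is the variance. The constants $c,C>0$ may change from line to line.

## 2. MINIMAX RISK UNDER TREND AND DEPENDENCE

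Let the $X_i$ be uniform on $[0,1]$. Let $\varphi_{2j-1}(x)=\sqrt2\cos2\pi jx$ and $\varphi_{2j}(x)=\sqrt2\sin2\pi jx$, and put

$$\Theta=\Big\{\sum_{j\ge1}\theta_j\varphi_j:\ \sum_{j\ge1}j^{2s}\theta_j^2\le Q\Big\}.$$

Members of $\Theta$ have mean zero, which fixes the additive constant in (1). Pinsker's risk for $\Theta$, at noise variance $x$ per coefficient, is

$$\mathcal P(x)=\{(2s+1)Q\}^{1/(2s+1)}\Big(\frac{sx}{s+1}\Big)^{2s/(2s+1)}.$$

Given a scale $a_n$, define

$$u_i=\frac{g(i/n)-g((i-1)/n)}{a_n},\qquad \eta_i=\frac{\varepsilon_i-\varepsilon_{i-1}}{a_n},\qquad 2\le i\le n.$$

For a convex function $V\ge0$, the trend class and the minimax risk are

$$\mathcal G_n=\Big\{g:\sum_{i=2}^nV(u_i)\le n\Big\},\qquad 
\mathcal R_n=\inf_{\hat\mu}\sup_{\mu\in\Theta,\ g\in\mathcal G_n}E\|\hat\mu-\mu\|^2 .$$

We assume that $\{\eta_i\}$ is approximated, in the sense of condition A4, by a stationary centred Gaussian sequence $\zeta$ with spectral density $f$. The case $f\equiv0$ is allowed.

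**Example 1** (Trend classes). Only the values of $g$ on the grid matter. With $a_n=1/n$ we obtain the following classes.

- *Lipschitz:* $V=0$ on $[-L,L]$ and $V=\infty$ elsewhere gives $|g(t)-g(t')|\le L|t-t'|$.
- *Monotone:* $V(u)=u/L$ for $u\ge0$ and $V=\infty$ elsewhere gives non-decreasing $g$ with $g(1)-g(0)\le L$.
- *Sobolev:* $V(u)=u^2/L^2$ gives $\int_0^1(g')^2\le L^2$.

For general $a_n$, the constant $L$ in the description of $g$ becomes $na_nL$.

**Example 2** (Near unit-root errors). Let $\{\varepsilon_i\}$ be centred Gaussian with autocovariances $(1-\delta_n)^{|k|}$, as in Example 3 of Zhao et al. (2014). The differences have variance $2\delta_n$, and their other covariances are at most $\delta_n^2$ in absolute value. If $n^2\delta_n\to\kappa\in[0,\infty)$, then A4 holds with $a_n=1/n$ and $f\equiv2\kappa$.

**Example 3** (Long memory and steep trends). For Gaussian $I(d)$ errors with $0\le d<1/2$ and unit innovation variance, A4 holds with $a_n=1$ and $f=D^{2-2d}$. The trend may then move by a constant amount at each step.

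Raising the $i$th term of a sequence raises its $i$th increment and lowers the next one. For functions of an increment sequence $w\in\mathbb R^{\mathbb Z}$, we therefore put

$$\partial_i=\partial/\partial w_i-\partial/\partial w_{i+1}.$$

Let $\Psi$ be the space of bounded $C^1$ functions of finitely many coordinates that have bounded gradient. For a stationary sequence $W$, define the information rate

$$\mathcal J(W)=\sup_{\psi\in\Psi}E\{2\partial_0\psi(W)-\psi(W)^2\}.\tag{2}$$

Let $\mathcal M$ be the set of laws of stationary sequences $U$ with $EV(U_0)\le1$. Taking $U$ independent of $\zeta$, set

$$J=J(V,f)=\inf_{U\in\mathcal M}\mathcal J(U+\zeta).\tag{3}$$

**Theorem 1.** (i) *Under conditions A1–A4 in the Appendix, $0<J<\infty$ and*

$$\mathcal R_n\sim\mathcal P\Big(\frac{a_n^2}{nJ}\Big).$$

(ii) *Under A1–A3 alone, $\mathcal R_n\ge\{1-o(1)\}\,\mathcal P(a_n^2/\{nJ(V,0)\})$, uniformly over all joint laws of the errors.*

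Thus, in case (i), the trend and the errors together act as white noise of variance $a_n^2/J$. The next theorem evaluates $J$.

**Theorem 2.** *Let $V$ be as in Example 1.*

(i) *For the monotone class and $f\equiv0$, $J=4\pi^2/(3L^2)$.*

(ii) *For the Lipschitz class and $f\equiv0$, $J=J_*/L^2$ with $4\pi^2/3\le J_*\le2\pi^2$. Let $\lambda_k$ be the lowest Dirichlet eigenvalue of $-\sum_{i=0}^k\partial_i^2$ acting on functions of $(w_1,\dots,w_k)\in(-1,1)^k$. Then*

$$\frac{4\lambda_k}{k+1}\le J_*\le\frac{4\lambda_k}{k}\qquad\text{for every }k\ge1.$$

(iii) *For the Sobolev class and any $f$ allowed by A4,*

$$J=\Big\langle\frac{D^2}{\max(f,bD)}\Big\rangle,\qquad\text{where $b>0$ solves }\langle(bD-f)_+\rangle=L^2 .$$

*In particular, $J=16/(\pi^2L^2)$ when $f\equiv0$.*

Together with Example 2, these results give the largest possible benefit of dependence in model (1).

**Corollary 1.** *Assume A1 with $s>1$, and take one of the three classes of Example 1 with $a_n=1/n$. Let $\gamma=1/J_*$, $3/(4\pi^2)$ or $\pi^2/16$ for the Lipschitz, monotone or Sobolev class, respectively. For all error laws,*

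$$\mathcal R_n\ge\{1-o(1)\}\,\mathcal P(\gamma L^2/n^3).$$

*For the errors of Example 2 with $n^2\delta_n\to0$, we have $\mathcal R_n\sim\mathcal P(\gamma L^2/n^3)$.*

**Remark 1.** The proof identifies an asymptotically least favourable monotone trend in the last setting. Draw an $n\times n$ Haar unitary matrix. List its eigenangles in increasing order around the circle, starting from a uniformly chosen one, and multiply them by $L/(2\pi)$. Add a diffuse constant and use the result as $g(1/n),\dots,g(1)$.

**Remark 2.** For $s<1$ the rate in Corollary 1 cannot be attained, because it is faster than the rate $n^{-2s}$ for $n$ exact function values. Theorem 2(ii) determines $J_*$ to any accuracy, but we have no closed form for it.

## 3. NON-PARAMETRIC ESTIMATION VIA NON-LINEAR DIFFERENCING

A function $\psi\in\Psi$, applied to a moving window of differenced residuals, is a non-linear differencing sequence. Let $A$ and $B$ be the time averages of $\partial_0\psi$ and $\psi^2$. Correlating this sequence with $\varphi_j(X_i)$ estimates a coefficient with variance about $B/(nA^2)$, in units of $a_n^2$. If $2A-B\ge J$, then $B/A^2\le1/J$.

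For example, with $0<b<\pi/2$, the function $\psi(w)=b(\tan bw_0-\tan bw_1)$ satisfies

$$2\partial_0\psi-\psi^2=b^2\{4+(\tan bw_0+\tan bw_1)^2\}\ge4b^2\quad\text{on }[-1,1]^2.$$

This inequality holds for every sequence with increments bounded by one.

Our estimator learns $\psi$ from the data. It combines repeated estimation of a residual function (see Krieg, 2019), score estimation by the criterion of Cox (1985), and a one-step correction as in Bickel (1982). It estimates $\nu=\mu/a_n$. Put $Q_n=Q/a_n^2$ and

$$m(v)=\Big\{\frac{(s+1)(2s+1)}{s}\,Q_nnv\Big\}^{1/(2s+1)},\qquad \omega_j(v)=\big[1-\{j/m(v)\}^s\big]_+,$$

$$m=m(1),\qquad\rho=(m/n)^{1/2},\qquad M=2\lceil m\log n\rceil,\qquad K=\lceil\log\log n\rceil .$$

The residuals of a current estimate $\hat\nu$ are

$$R_i=(Y_i-Y_{i-1})/a_n-\hat\nu(X_i)+\hat\nu(X_{i-1}).$$

**(i) Pilot.** Start from $\hat\nu=0$. Let $H_0=n^s$, $H_{l+1}=\max(H_l\rho^{1/5},\rho^{2/3})$ and $t_l=(1+H_l)\rho^{-1/4}$. For each $l$ with $H_l>\rho^{2/3}$, take the next $N_0=\lfloor n/\log n\rfloor$ disjoint pairs $(i-1,i)$ of observations. Add to $\hat\nu$ the function

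$$\sum_{j\le M}\varphi_j\cdot\frac1{N_0}\sum_i\varphi_j(X_i)\,t_l\tanh(R_i/t_l),$$

and recompute the residuals. Let $\hat\theta_j$ be the final coefficients and $n_0$ the number of observations used.

**(ii) Score.** List the functions $\cos(t\cdot w)$ and $\sin(t\cdot w)$, with $t$ rational and finitely supported, as $e^1,e^2,\dots$. Allowing repetitions, arrange that $e^a$ has $t$ supported in $[-a,a]$ and $\sum_i|t_i|\le a$. Let $e=(e^1,\dots,e^K)^\top$. Write $w^{(i)}=(w_{i+l})_l$, and let $\operatorname{av}$ denote the average over the $N$ indices $n_0+K+2\le i\le n-K$. Define

$$A(w)=\operatorname{av}\,(\partial_0e)(w^{(i)}),\qquad B(w)=\operatorname{av}\,(ee^\top)(w^{(i)}),\qquad Z_j(w)=\operatorname{av}\,\varphi_j(X_i)e(w^{(i)}),$$

$$\beta(w)=\{B(w)+K^{-1}\mathrm{Id}\}^{-1}A(w),\qquad v(w)=\beta(w)^\top A(w).$$

**(iii) Correction and shrinkage.** Put

$$\tilde\nu=\sum_{j\le M}\omega_j(v(R))\Big\{\hat\theta_j+\frac{\beta(R)^\top Z_j(R)}{v(R)}\Big\}\varphi_j ,$$

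with $\tilde\nu=0$ if $v(R)=0$. Let $\tilde\mu$ be the $L^2$ projection of $a_n\tilde\nu$ onto $\Theta$.

**Theorem 3.** *Under A1–A4, the estimator $\tilde\mu$, whose construction uses only the data, $s$, $Q$ and $a_n$, satisfies*

$$\sup_{\mu\in\Theta,\ g\in\mathcal G_n}E\|\tilde\mu-\mu\|^2\le\{1+o(1)\}\,\mathcal P\Big(\frac{a_n^2}{nJ}\Big).$$

In Example 2 with $s>1$, the same estimator is therefore asymptotically minimax for all three trend classes and all values of $L$ and $\kappa$.

Call an estimator *linear* if it equals $\sum_iY_i\ell_i$, where the functions $\ell_i\in L^2[0,1]$ depend only on the covariates. This covers kernel and local polynomial smoothers applied after any linear differencing or prewhitening, provided that their tuning does not use the responses.

**Theorem 4.** *Assume A1 and let $a_n=1/n$. Whatever the error law, the maximal risk of every linear estimator is at least*

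(i) *$\{1-o(1)\}\mathcal P(L^2/(2n^3))$ for the Lipschitz class;*

(ii) *$\{1-o(1)\}\mathcal P(L^2/(8n^2))$ for the monotone class.*

Consider the regime in which Corollary 1 is attained. For Lipschitz trends, linearity multiplies the effective noise variance by at least $J_*/2\ge2\pi^2/3>6.5$. For monotone trends, it limits the rate to $n^{-4s/(2s+1)}$, compared with the minimax rate $n^{-6s/(2s+1)}$.

## APPENDIX: ASSUMPTIONS AND PROOFS

Let $T_k(f)$ be the covariance matrix of $k$ consecutive terms of a sequence with spectral density $f$.

**A1** The $X_i$ are i.i.d. uniform on $[0,1]$ and independent of the errors. The numbers $s>1/2$ and $Q>0$ are fixed.

**A2** For some $c>0$ and all large $n$, $n^{-s+c}\le a_n\le1$.

**A3** The function $V:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous and finite at some non-zero point. Moreover, $V(0)=0$ and $V(u)\to\infty$ as $|u|\to\infty$.

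**A4** The errors are centred Gaussian. Either $f\equiv0$ or $cD^2\le f\le C$. In the positive semidefinite order,
$$\{1-o(1)\}T_{n-1}(f)\le\operatorname{cov}(\eta_2,\dots,\eta_n)\le T_{n-1}(f)+o(1)\,\mathrm{Id}.$$

Condition A2 gives $n^{-1/2}\le\rho\le n^{-c}$ for large $n$, and A3 gives $V(u)\ge c|u|-C$. From now on, $\theta_j$ denotes a coefficient of $\nu$, so that $\sum j^{2s}\theta_j^2\le Q_n$. Direct calculation gives

$$r(v):=a_n^{-2}\,\mathcal P\Big(\frac{a_n^2}{nv}\Big)=\frac{s}{s+1}\frac{m(v)}{nv}=\frac{Q_n}{m(v)^{2s}}+\frac{m(v)}{nv}\int_0^1(1-x^s)^2\,dx.\tag{A.1}$$

For fixed $v$, this is a constant multiple of $\rho^2$.

For a random vector $W=(W_1,\dots,W_k)$, put

$$I(W)=\sum_{i=0}^k\sup_\psi E\{2\partial_i\psi(W)-\psi(W)^2\},$$

where $\psi\in\Psi$ depends only on $w_1,\dots,w_k$. The directions $\partial_0,\dots,\partial_k$ span $\mathbb R^k$. By the usual variational description of Fisher information, $I(W)$ is finite exactly when $W$ has a density $p$ with $\sqrt p\in H^1(\mathbb R^k)$. In that case

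$$I(W)=\sum_{i=0}^kE\{\partial_i\log p(W)\}^2=4\sum_{i=0}^k\int(\partial_i\sqrt p)^2 .$$

We use four properties.

- **(F1)** Adding an independent vector, or deleting final coordinates, does not increase $I$. Also $I(qW)=q^{-2}I(W)$.
- **(F2)** For a stationary sequence $W$, $I(W_1,\dots,W_k)\le(k+1)\mathcal J(W)$.
- **(F3)** $I$ is additive under concatenation of independent vectors.
- **(F4)** Concatenating i.i.d. copies of $W\in\mathbb R^k$ and shifting uniformly over one period gives a stationary sequence with $\mathcal J\le I(W)/k$.

The first two follow from the variational definitions. For (F3), the score at a junction is the sum of two independent centred scores. For (F4), condition on the shift. The expectation in (2) is then at most the second moment of the score at the corresponding site, and these moments sum to $I(W)$ over a period.

**Lemma 1.** *The infimum in (3) is attained, and $0<J<\infty$. For each $\delta>0$, some finite linear combination $\psi$ of the $e^a$ satisfies*

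$$E(2\partial_0\psi-\psi^2)(U+\zeta)\ge J-\delta\qquad\text{for all }U\in\mathcal M.$$

*Proof.* By A3, $\mathcal M$ is convex, tight and weakly closed, hence compact. The displayed expectation is continuous and affine in the law of $U$, and concave in $\psi$. Its supremum over $\psi$ is lower semicontinuous, so the infimum is attained.

Taking $\psi=\alpha\arctan w_0$ with small $\alpha>0$ at a minimizer shows that $J>0$. For finiteness, take the $U_i$ i.i.d. with finite Fisher information and with support in an interval on which $V\le1$.

Any $\psi\in\Psi$ can be approximated, together with its gradient, boundedly and pointwise by linear combinations of the $e^a$. To do so, cut it off smoothly, periodize, and take Fejér means. The supremum in (2) may therefore be restricted to their span. The theorem of Fan (1953) allows minimum and supremum to be exchanged for a convex–concave function that is lower semicontinuous in a compact first variable. This gives the last assertion. □

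**Lemma 2.** *Assume A3 and A4, and let $J'>J$. There are random vectors $u=(u_2,\dots,u_n)$, independent of $\eta$, such that $P\{\sum V(u_i)\le n\}\to1$ and $I(u+\eta)\le nJ'$ for large $n$. If $f\equiv0$, they satisfy $I(u)\le nJ'$.*

*Proof.* Let $U$ attain (3). Fix $q\in(0,1)$ and $k$, and put $U'=q^2(U_1,\dots,U_k)$. Concatenate $\lceil n/k\rceil$ independent copies of $U'$ into a vector $\bar u$ of length $n'=k\lceil n/k\rceil$. Let $u$ consist of its first $n-1$ entries. Convexity gives $E\sum_{i\le k}V(U_i')\le q^2k$, so the first assertion follows from the law of large numbers.

If $f\equiv0$, then (F1)–(F3) give $I(u)\le\lceil n/k\rceil q^{-4}(k+1)J$. It suffices to take $q$ close to one and $k$ large.

Now suppose that $f\ge cD^2$. Put $\tau=cq^2(1-q^2)$ and $f_t=q^2f-tD^2$ for $0\le t\le\tau$. Then $f_t\ge q^4f$. Let $\zeta^t$ be an independent Gaussian sequence with spectral density $f_t$. By (F1) and (F2),

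$$I(U'+\zeta^\tau)\le q^{-4}(k+1)J .$$

Replace $U'$ by $U'1\{|U'|\le G\}$, where $G$ is large. This does not increase $V$, and it changes the left side by at most one. Indeed, let $p_0$ be the Gaussian density and $\chi=(\partial_ip_0)^2/p_0$. By Cauchy–Schwarz, the information integrand is at most $E\chi(\cdot-U')+\chi$ for every $G$, so dominated convergence applies. We may thus assume that $U'$ is bounded.

Write $I_{n'}(t)=I(\bar u+\zeta^t)$ and $I_k(t)=I(U'+\zeta^t)$. Both are non-decreasing in $t$. Let $\Delta(t)\ge0$ be the Kullback–Leibler divergence of the law of $\bar u+\zeta^t$ from the product of its block marginals. It equals the sum of the block entropies minus the joint entropy.

Adding a Gaussian sequence with spectral density $tD^2$ is the heat flow with generator $\frac12\sum_i\partial_i^2$. By de Bruijn's identity (Stam, 1959), entropy grows at rate $I/2$ along this flow. Hence

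$$2\{\Delta(\tau)-\Delta(0)\}=\int_0^\tau\Big\{I_{n'}(t)-\frac{n'}kI_k(t)\Big\}dt\ \ge\ \tau\Big\{I_{n'}(0)-\frac{n'}kI_k(\tau)\Big\}.$$

The blocks of $\bar u$ are independent. By data processing, $\Delta(\tau)$ is therefore at most the corresponding divergence for $\zeta^\tau$ alone. Consequently,

$$\frac{I_{n'}(0)}{n'}\le\frac{q^{-4}(k+1)J+1}{k}+\frac1\tau\Big\{\frac{\log\det T_k(f_\tau)}k-\frac{\log\det T_{n'}(f_\tau)}{n'}\Big\}.$$

Szegő's theorem (Grenander and Szegő, 1958) gives $k^{-1}\log\det T_k(f_\tau)\to\langle\log f_\tau\rangle$, which is finite. By A4 and (F1), $I(u+\eta)\le I_{n'}(0)$ for large $n$. Choose first $q$ close to one and then $k$ large. □

**Lemma 3.** *Assume A1. Let $u$ be random and independent of the covariates and errors. Suppose that $I(u+\eta)\le I_n$, where $I_n/a_n^2\to\infty$.*

(a) *If $P\{\sum V(u_i)\le n\}\to1$, then $\mathcal R_n\ge\{1-o(1)\}\mathcal P(a_n^2/I_n)$.*

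(b) *If some $u'$ with the same mean and covariance as $u$ always satisfies $\sum V(u_i')\le n$, then the same bound holds for the maximal risk of every linear estimator.*

*The $o(1)$ terms do not depend on the error law.*

*Proof.* Fix $q\in(0,1)$ and $G>0$. Put $m'=m(I_n/n)$, which tends to infinity, and $\kappa(x)=\min\{G,q(x^{-s}-1)_+\}$. Let the $\theta_j$ be independent $N(0,\sigma_j^2)$ with $\sigma_j^2=\kappa(j/m')/I_n$.

The sum $\sum j^{2s}\theta_j^2$ has mean at most $\{q+o(1)\}Q_n$ and variance $O(Q_n^2/m')$. Thus $a_n\nu\in\Theta$ with probability tending to one. Likewise, $\nu$ lies in the ball $\mathcal B=\{\|\nu\|^2\le2Gm'/I_n\}$ with probability tending to one.

Project a given estimator of $\nu$ onto $\mathcal B$. This does not increase the loss when $\nu\in\mathcal B$. The new loss has second moment $O(m'^2/I_n^2)$, so events of probability $o(1)$ contribute $o(m'/I_n)$. Up to this error, the Bayes risk of any estimator is at least the smallest Bayes risk of a $\mathcal B$-valued estimator. In case (a), the same holds for its maximal risk.

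Take $g(1/n)$ independent and uniform on a long interval. As the length tends to infinity with $n$ fixed, $Y_1$ becomes independent, in total variation, of $\nu$, the covariates and the differences. We may therefore restrict attention to estimators based on the covariates and on

$$(Y_i-Y_{i-1})/a_n=\sum_j\theta_j\{\varphi_j(X_i)-\varphi_j(X_{i-1})\}+W_i,\qquad W=u+\eta .$$

If $p$ is the density of $W$, the score for $\theta_j$ is $-\sum_{i=1}^n\varphi_j(X_i)\,\partial_i\log p(W)$. The $\varphi_j(X_i)$ are independent, centred, of unit variance and independent of $W$. The score thus has second moment $I(W)\le I_n$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by

$$\sum_{j<m'}\frac1{I_n+\sigma_j^{-2}}\sim\frac{m'}{I_n}\int_0^1\frac{\kappa(x)}{1+\kappa(x)}\,dx .$$

The integral tends to $s/(s+1)$ as $q\to1$ and $G\to\infty$. With (A.1), this proves (a).

For (b), condition on the covariates and errors. The loss of a linear estimator is then a quadratic polynomial in $(\theta,u,g(1/n))$. Its Bayes risk is unchanged if $u$ is replaced by $u'$ and the $\theta_j$ by independent symmetric variables $\pm\sigma_j$. For large $n$, this second prior is supported on $\Theta\times\mathcal G_n$. □

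### Proof of Theorems 1 and 4

Lemmas 2 and 3(a), with $J'\downarrow J$, give the lower bound in Theorem 1(i). The upper bound is Theorem 3, proved below. For part (ii), use the vectors that Lemma 2 provides for $f\equiv0$, together with $I(u+\eta)\le I(u)$.

For Theorem 4(i), let the $u_i'$ be independent symmetric variables $\pm L$. The Gaussian vector $u$ with the same first two moments has $I(u)=2(n-1)/L^2$.

For Theorem 4(ii), let $u'=0$ with probability $1/2$. Otherwise let one uniformly chosen entry equal $nL$ and let the others vanish. Then $\operatorname{cov}(u')\ge n^2L^2\{4(n-1)\}^{-1}\mathrm{Id}$, so the matching Gaussian vector has $I(u)\le8/L^2$. Lemma 3(b) completes the proof in both cases. □

### Proof of Theorem 2

In (i) and (ii), we may take $L=1$ by scaling.

(i) Write $w_i=z_i-z_{i-1}$ for $1\le i\le k$, so that $\partial_i=\partial/\partial z_i$. Consider

$$\phi=\prod_{0\le i<j\le k}\sin\frac{\pi(z_j-z_i)}{\ell}.$$

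By Vandermonde's formula, $\phi$ is a constant multiple of $\det[\exp\{2\pi\mathrm i(a-k/2)z_j/\ell\}]_{a,j=0}^k$. Hence

$$-\sum_{i=0}^k\partial_i^2\phi=\frac{\Lambda_k}{\ell^2}\,\phi,\qquad\Lambda_k=4\pi^2\sum_{a=0}^k\Big(a-\frac k2\Big)^2=\frac{\pi^2k(k+1)(k+2)}3 .$$

The function $\phi$ is positive in the simplex $\{w_i>0,\ \sum w_i<\ell\}$ and vanishes on its boundary. Thus $\Lambda_k/\ell^2$ is the lowest Dirichlet eigenvalue of the simplex, and the density proportional to $\phi^2$ on it has $I=4\Lambda_k/\ell^2$. Taking $\ell=k$ in (F4) gives a member of $\mathcal M$. Hence $J\le4\Lambda_k/k^3$, and this bound tends to $4\pi^2/3$.

The same density is the law of the spacings of the eigenangles of a Haar unitary matrix of order $k+1$, on a circle of length $\ell$ (Dyson, 1962). With $k=n-1$ and $\ell=n$, it satisfies the constraint surely and has $I\le4\pi^2n/3$. Lemma 3 then yields Remark 1.

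Conversely, let $U\in\mathcal M$ have $\mathcal J(U)<\infty$, and let $p$ be the density of $(U_1,\dots,U_k)$. We localize the sum $S=w_1+\dots+w_k$ by the IMS method (Cycon et al., 1987). For $l=0,1,\dots$, put

$$\chi_l=\cos\{\pi(S-l)/2\}\,1\{|S-l|\le1\}.$$

On $\{S\ge0\}$, we have $\sum_l\chi_l^2=1$. Since $\partial_0S=-1$, $\partial_kS=1$ and all other $\partial_iS$ vanish, we also have $\sum_{l,i}(\partial_i\chi_l)^2=\pi^2/2$ almost everywhere there. Expanding the squares gives

$$\frac14I(U_1,\dots,U_k)+\frac{\pi^2}2=\sum_l\sum_{i=0}^k\int\{\partial_i(\chi_l\sqrt p)\}^2 .$$

The function $\chi_l\sqrt p\in H^1(\mathbb R^k)$ vanishes outside the simplex with $\ell=l+1$, and $l+1\le S+2$ on its support. By the eigenvalue bound, the right side is at least $\Lambda_kE(S+2)^{-2}$. Since $ES\le k$, Jensen's inequality and (F2) give

$$\frac{k+1}4\,\mathcal J(U)+\frac{\pi^2}2\ge\frac{\Lambda_k}{(k+2)^2}.$$

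Letting $k\to\infty$ shows that $\mathcal J(U)\ge4\pi^2/3$.

(ii) The minimum of $I$ over laws on $[-1,1]^k$ is $4\lambda_k$, attained by the squared first eigenfunction. The two eigenvalue bounds now follow from (F2) and (F4). Since $\lambda_1=\pi^2/2$, we get $J_*\le2\pi^2$.

If $U$ is stationary with $|U_0|\le1$, then $1+U$ and $1-U$ are non-negative, and one of them has mean at most one. Both have information rate $\mathcal J(U)$. Part (i) gives $J_*\ge4\pi^2/3$.

(iii) Put $h=(bD-f)_+$, $F=f+h$ and $\alpha(\lambda)=(1-e^{\mathrm i\lambda})/F(\lambda)=\sum_j\alpha_je^{\mathrm ij\lambda}$. The $\alpha_j$ are real, and $|\alpha|\le1/b$, with equality where $h>0$.

Let $U$ be centred Gaussian with spectral density $h$. It belongs to $\mathcal M$. For $W=U+\zeta$, the variable $S=\sum\alpha_jW_j$ satisfies $E(SW_l)=1\{l=0\}-1\{l=1\}$. Gaussian integration by parts gives $E\partial_0\psi(W)=E\{S\psi(W)\}$. Hence $J\le ES^2=\langle D^2/F\rangle$.

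Conversely, take any $U\in\mathcal M$. Linear functions may be used in (2), by truncation. Let $\psi$ be the linear function whose coefficients are those of a Fejér mean $\bar\alpha$ of $\alpha$. Since $|\bar\alpha|\le1/b$,

$$E\psi(U+\zeta)^2\le L^2/b^2+\langle|\bar\alpha|^2f\rangle .$$

As the order of the mean increases, the right side tends to $\langle|\alpha|^2(h+f)\rangle=\langle D^2/F\rangle$. Also $\partial_0\psi\to\alpha_0-\alpha_1=\langle D^2/F\rangle$. Thus $\mathcal J(U+\zeta)\ge\langle D^2/F\rangle$. For $f\equiv0$, use $\langle D\rangle=4/\pi$. □

### Proof of Theorem 3

All bounds are uniform in $\mu\in\Theta$ and $g\in\mathcal G_n$. Call an event *negligible* if its probability decays faster than every power of $n$. The loss of $\tilde\mu$ is at most $4Q$, so negligible events can be ignored. Projection onto $\Theta$ does not increase the loss.

Write $W=u+\eta$ and $h=\nu-\hat\nu$, so that

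$$R_i=W_i+h(X_i)-h(X_{i-1}).$$

By A2, the pilot has a bounded number of stages. Hence $n_0=o(n)$ and $N\sim n$.

*Step 1: every trend leaves enough information.* Fix $\delta\in(0,J/2)$. We show that, outside a negligible event,

$$\sum_i|W_i|\le Cn,\qquad v(W)\ge J-\delta.\tag{A.2}$$

The first bound follows from A3 and A4.

For the second, take $\psi$ from Lemma 1 with $\delta/2$ in place of $\delta$, and put $\Phi=2\partial_0\psi-\psi^2$. For large $n$, $\psi$ is a fixed linear combination of $e^1,\dots,e^K$. Since

$$v(w)=\max_{x\in\mathbb R^K}\{2x^\top A(w)-x^\top B(w)x-|x|^2/K\},$$

we have $v(W)\ge\operatorname{av}\Phi(W^{(i)})-o(1)$.

Extend $(0,u_2,\dots,u_n)$ periodically and shift it uniformly. The result belongs to $\mathcal M$, so

$$\frac1n\sum_{i=1}^nE\Phi\big((u+\zeta)^{(i)}\big)\ge J-\delta/2 .$$

The function $\Phi$ is bounded, Lipschitz and depends on a fixed number of coordinates. By A4, dropping $o(n)$ indices and replacing $\zeta$ by $\eta$ changes this average by $o(1)$. Finally, $\operatorname{av}\Phi(W^{(i)})$ is a $Cn^{-1/2}$-Lipschitz function of $\eta$, whose covariance has bounded operator norm. Gaussian concentration proves (A.2). From now on, we condition on a value of $W$ that satisfies (A.2).

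*Step 2: the pilot.* Let $\Pi$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_M$, and put $\nu^\perp=\nu-\Pi\nu$. Then

$$\|\nu^\perp\|^2\le Q_nM^{-2s}\le C\rho^2/\log n .$$

We claim that after $l$ stages, outside a negligible event,

$$h=h'+h'',\qquad\|h'\|_\infty\le H_l,\qquad\|h''\|\le l\|\nu^\perp\|.\tag{A.3}$$

For $l=0$, take $h'=\nu$ and use $\|\nu\|_\infty\le C/a_n\le n^s$.

Assume (A.3), condition on the covariates already used, and write $t=t_l$. Summing over the current pairs, put

$$F(x)=\frac1{N_0}\sum_iE\Big[t\tanh\frac{W_i+x-h(X_{i-1})}t\Big],\qquad G(x)=x-F(x)+F(0).$$

The update equals $\Pi(F\circ h)+\Xi$, where $\Xi$ is centred. Since $\Pi$ annihilates constants, the new error is

$$\{\Pi(G\circ h')-\Xi\}+\{\nu^\perp+\Pi(G\circ h-G\circ h')\}.\tag{A.4}$$

From $\tanh^2y\le\min(1,|y|)$, (A.2) and (A.3),

$$0\le G'(x)\le\min\{1,\ (C\log n+H_l+|x|)/t\}.$$

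The second term of (A.4) therefore has norm at most $(l+1)\|\nu^\perp\|$. Also $\|G\circ h'\|_\infty\le CH_l\rho^{1/4}\log n$, and $\Pi$ increases the supremum norm by a factor of at most $C\log n$.

For each $x$, $\Xi(x)$ is an average of $N_0$ independent centred variables. They are bounded by $CMt$ and have variances at most $Mt^2$. Since $M/N_0\le n^{-c}$, Bernstein's inequality shows that $|\Xi(x)|>t(M/N_0)^{1/2}\log n$ has probability at most $2\exp(-c\log^2n)$. The supremum of the trigonometric polynomial $|\Xi|$ is at most twice its maximum over $4M$ equally spaced points. Outside a negligible event, the first term of (A.4) is thus uniformly bounded by

$$C(\log n)^2\{H_l\rho^{1/4}+(1+H_l)\rho^{3/4}\}\le H_{l+1}$$

for large $n$. This proves (A.3).

At the last stage, $H_l=\rho^{2/3}$. Since $\min(h^4,h^2)\le16h'^4+4h''^2$, we obtain

$$\|h\|\le2\rho^{2/3},\qquad\|h\|^4+\int\min(h^4,h^2)\le C\rho^2/\log n.\tag{A.5}$$

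We now also condition on pilot covariates for which (A.5) holds. The remaining covariates are i.i.d. uniform. We write $\lesssim$ for inequalities up to a factor $CK^C$, which is $o(\log n)$.

*Step 3: the correction with an ideal score.* Let $v=v(W)$ and $\psi=\beta(W)^\top e/v$. We have $J/2\le v\lesssim1$, so $m(v)\le M$ for large $n$. The function $\psi$ and its first two derivatives are $\lesssim1$. By construction,

$$\operatorname{av}\,(\partial_0\psi)(W^{(i)})=1,\qquad\operatorname{av}\,\psi(W^{(i)})^2\le1/v .$$

Put $h_j=\theta_j-\hat\theta_j$ and

$$\xi_j=\operatorname{av}\varphi_j(X_i)\psi(W^{(i)}),\qquad\Delta_j=\operatorname{av}\varphi_j(X_i)\{\psi(R^{(i)})-\psi(W^{(i)})\}-h_j .$$

Then $\hat\theta_j+\beta(W)^\top Z_j(R)/v=\theta_j+\xi_j+\Delta_j$. Each $\xi_j$ is centred and has variance at most $1/(Nv)$.

The summands in $\Delta_j$ are $(2K+1)$-dependent and have second moments $\lesssim\|h\|^2$. Hence

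$$\sum_{j\le M}\operatorname{var}(\Delta_j)\lesssim M\|h\|^2/N=o(\rho^2).$$

To bound the means, let $F(x)$ now be the average over $i$ of $E\psi(R^{(i)})$, with $h(X_i)$ replaced by $x$ in the $i$th term. Increasing $x$ raises $R_i$ and lowers $R_{i+1}$, so differentiation in $x$ applies $\partial_0$ to $\psi$. Thus $|F'|+|F''|\lesssim1$ and $|F'(0)-1|\lesssim\|h\|$. It follows that

$$|F(x)-F(0)-x|\lesssim\|h\|\,|x|+\min(x^2,|x|).$$

Since $E\Delta_j=\int\varphi_j\{F\circ h-F(0)-h\}$, Bessel's inequality and (A.5) give $\sum_j(E\Delta_j)^2\lesssim\rho^2/\log n$. Therefore $\sum_{j\le M}E\Delta_j^2=o(\rho^2)$.

Let $\nu^*=\sum_j\omega_j(v)(\theta_j+\xi_j+\Delta_j)\varphi_j$. Without the $\Delta_j$, its risk is at most

$$Q_nm(v)^{-2s}+(Nv)^{-1}\sum_j\omega_j(v)^2\le\{1+o(1)\}r(v),$$

by (A.1). Since $r$ is decreasing, Minkowski's inequality and (A.2) yield

$$E\|\nu^*-\nu\|^2\le\{1+o(1)\}\,r(J-\delta).\tag{A.6}$$

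*Step 4: the estimated score.* The entries of $\partial_0e$ and $ee^\top$ are bounded and Lipschitz, with constants $\lesssim1$. Hence

$$|A(R)-A(W)|+|B(R)-B(W)|\lesssim\frac1n\sum_{i>n_0}\min\{|h(X_i)|,1\}.$$

By Hoeffding's inequality, the average on the right exceeds $\|h\|+\rho^{1/2}$ with probability at most $\exp(-c\sqrt n)$. Outside this negligible event,

$$|v(R)-v|+\Big|\frac{\beta(R)}{v(R)}-\frac{\beta(W)}{v}\Big|\lesssim\rho^{1/2},\qquad|\omega_j(v(R))-\omega_j(v)|\lesssim\rho^{1/2}(j/m)^s .$$

Consequently,

$$\|\tilde\nu-\nu^*\|^2\lesssim\rho\sum_{j\le M}\Big\{(j/m)^{2s}(\theta_j+\xi_j+\Delta_j)^2+|Z_j(R)|^2\Big\}.\tag{A.7}$$

We have $\sum_j(j/m)^{2s}\theta_j^2\le C\rho^2$ and $M/m\le C\log n$. By Step 3, the first terms in the sum have total expectation at most $\rho^2(\log n)^C$.

The variance and Bessel arguments of Step 3, applied to each $e^a$ with only its bound and Lipschitz constant, give

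$$\sum_{j\le M}E|Z_j(R)|^2\lesssim M/N+\|h\|^2\le C\rho^{4/3}.$$

The right side of (A.7) thus has expectation $\lesssim\rho^{7/3}$, which is $o(\rho^2)$. Hence (A.6) holds with $\tilde\mu/a_n$ in place of $\nu^*$. Multiplying by $a_n^2$ and letting $\delta\downarrow0$ completes the proof. □
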